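# Functional regression from one observation per curve: interactions as instruments and the value of heredity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study scalar-on-function regression with two-way interactions when each of a fixed number of Gaussian predictor curves is measured only once, with error, at its own independent random time. Without interactions, such data do not identify the slope functions. We show that interactions can restore identification. For independent predictors, all main effects and interaction surfaces are identified if the covariance-weighted interaction operator is injective on the active predictors. For two independent predictors with normal errors of unknown, time-varying variance, this condition is also necessary. Identification extends to two dependent predictors with an injective interaction operator and maximal correlation below one.

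For independent predictors, smoothness $r$ and degree of ill-posedness $\mu$, a procedure based on cumulants and convex programs selects the true model and attains the squared error $n^{-2r/(2r+2\mu+1)}$, up to a logarithm for the surfaces. A matching lower bound is proved. Heredity governs the recovery of the covariance operators of the active predictors. Under further spectral conditions, they are estimable at a polynomial rate if a quantitative weak heredity holds for each canonical score. Under ordinary strong heredity alone, the minimax error is at least $(\log n)^{-2}$.

**Keywords** Functional linear model · Interaction effect · Heredity structure · Sparse design · Measurement error · Minimax rate

## 1 Introduction

Regression on random curves is a central problem of functional data analysis. Its basic form is the functional linear model

$$Y=\alpha_0+\int_0^1\beta(t)X(t)\,dt+\varepsilon, \tag{1}$$

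for which Hall and Horowitz (2007) obtained optimal rates. When several curves act jointly on the response, one is led to

$$Y=\alpha_0+\sum_{j=1}^p\int\beta_j(t)X_j(t)\,dt+\sum_{j<l}\iint\gamma_{jl}(s,t)X_j(s)X_l(t)\,ds\,dt+\varepsilon. \tag{2}$$

Fuchs et al. (2015) and Usset et al. (2016) treated $p=2$, and Chou and Chiou (2026) studied a related model with latent processes.

Interaction models are commonly fitted under heredity (Choi et al., 2010; Bien et al., 2013). Strong heredity allows $\gamma_{jl}\ne0$ only if both $\beta_j$ and $\beta_l$ are nonzero, while weak heredity asks for one of them. Feng et al. (2021), whose work is our starting point, imposed a finer constraint on (2). They wrote the coefficient of each product of principal component scores as a multiple of the two corresponding main-effect coefficients, so that heredity holds score by score. For scalar predictors, ordinary heredity changes the minimax rates only by logarithmic factors (Ye and Yang, 2019). This leaves open what the finer constraint can achieve.

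Fitting (1) or (2) ordinarily begins with the covariance of each curve. For sparsely observed curves, it is estimated from pairs of measurements on the same curve (Yao et al., 2005; Zhou et al., 2023). If those pairs are confined to short time windows, structural assumptions on the covariance are used (Descary and Panaretos, 2019; Lin and Wang, 2022). The same is true when the measurement errors are autocorrelated (Chakraborty and Panaretos, 2017). With one measurement per curve there are no pairs, and the Gaussian model (1) is not identified.

In this paper we show that the larger model (2) can nevertheless be estimated from such data, at a polynomial rate. The reason is visible for independent scalar predictors $X_j\sim N(0,c_j)$, measured as $W_j=X_j+e_j$. If $Y=\beta_1X_1+\beta_2X_2+\gamma X_1X_2+\varepsilon$, then

$$E(YW_1W_2)=\gamma c_1c_2,\qquad \tfrac12E(Y^2W_1)=\gamma c_1c_2\,\beta_2 .$$

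Thus the interaction turns $YW_1$ into an instrument for $X_2$. No measurement appears twice in either moment, so for curves both moments are available from one observation per curve.

We develop this observation in three directions. First, we give identification conditions, which are necessary and sufficient for two independent curves with normal errors of unknown variance. Second, for independent curves we determine the minimax rate for the main effects, and for the surfaces up to a logarithm. Third, we show that heredity at the level of scores changes the rate for the covariance operators from logarithmic to polynomial.

The closest earlier ideas concern errors in variables. Reiersøl (1950) established nonidentification in the normal linear model. Geary (1942) and Lewbel (1997) obtained instruments from higher moments of non-normal regressors; see also Nath and Yuan (2026). Schennach and Hu (2013) and Ben-Moshe et al. (2017) showed that nonlinear models with a mismeasured scalar regressor can be identified without side information. In our problem all regressors are Gaussian, infinite-dimensional and mismeasured, and their autocovariances are unobserved. Our measure of ill-posedness is borrowed from nonparametric instrumental regression (Chen and Reiss, 2011).

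Section 2 derives the moment equations and the estimators. Section 3 states the theorems, and Sect. 4 lists what remains open. The theorems are proved in Appendix A and the lemmas in Appendix B.

## 2 Estimation methodology

### 2.1 Moment equations

Let $p\ge2$ be fixed. The curves $X=(X_1,\dots,X_p)$ are centred, jointly Gaussian, measurable processes on $[0,1]$ with bounded variance functions. Each has an injective covariance operator $C_j$, as is needed even with complete curves. We observe $n$ independent copies of

$$(Y,T_1,W_1,\dots,T_p,W_p),\qquad W_j=X_j(T_j)+e_j, \tag{3}$$

where $Y$ follows (2). The variables $X,\varepsilon,(T_1,e_1),\dots,(T_p,e_p)$ are mutually independent, and each $T_j$ is uniform on $[0,1]$. The error $\varepsilon$ is centred and has moments of all orders. We assume $E(e_j\mid T_j)=0$ and $Ee_j^2<\infty$. The error distributions are unknown, and the variance of $e_j$ may depend on $T_j$.

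Put $\mathbb H=L^2[0,1]^p$ and $\beta=(\beta_1,\dots,\beta_p)$. Let $\Gamma$ be the self-adjoint Hilbert–Schmidt operator on $\mathbb H$ with zero diagonal blocks whose $(j,l)$ block has kernel $\gamma_{jl}$ for $j<l$. Then

$$Y=\alpha_0+\langle\beta,X\rangle+\tfrac12\langle X,\Gamma X\rangle+\varepsilon .$$

Write $\|\cdot\|$ for the Hilbert space or operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. For a block operator, $\operatorname{dg}$ retains the diagonal blocks and $\operatorname{off}$ retains the others. For a vector $v$, $v^{(j)}$ retains the $j$th block and sets the others to zero.

Let $C$ be the covariance operator of $X$, and define

$$M_m=C(\Gamma C)^m,\quad M=M_1,\quad Q=\operatorname{off}(M_2),\quad N=\operatorname{off}(M_3),\quad g=C\beta,\quad h=M\beta .$$

Take the basis $\phi_1=1$, $\phi_{2f}=\sqrt2\cos2\pi ft$, $\phi_{2f+1}=\sqrt2\sin2\pi ft$, and set $U_{jk}=W_j\phi_k(T_j)$. Let $Y^{[m]}$ denote $m$ repeated arguments $Y$. Lemma 1 gives the joint cumulants

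$$\begin{aligned}
\operatorname{cum}(U_{jk},Y^{[m+1]})&=(m+1)!\,\langle\phi_k,(M_m\beta)_j\rangle,\\
\operatorname{cum}(U_{jk},U_{lk'},Y^{[m]})&=m!\,\langle\phi_k,(M_m)_{jl}\phi_{k'}\rangle,\qquad j\ne l .
\end{aligned} \tag{4}$$

Hence the law of the data determines $g$, $h$ and the off-diagonal blocks of every $M_m$.

For the rest of this section, suppose that the curves are independent. Then $M$ and $B=\Gamma C$ have zero diagonal blocks, so all of $M$ is determined. By Lemma 2,

$$M\beta=h,\qquad \operatorname{off}(MB)=Q,\qquad M\Gamma M=N+\operatorname{dg}(QB). \tag{5}$$

This system is linear in $(\beta,B,\Gamma)$, and its coefficients can be estimated without knowing $C$. The middle equation may have many solutions with zero diagonal blocks, but they all give the same $\operatorname{dg}(QB)$.

### 2.2 Model estimation

Let $D$ multiply the $k$th Fourier coefficient in each block by $1/k$. With the constants $r,\mu,R$ of Sect. 3, put

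$$K=\lceil n^{1/(2r+2\mu+1)}\rceil .$$

Let $P$ project each block onto $\phi_1,\dots,\phi_K$. Let $\mathcal P$ retain, in each block of an operator, the matrix entries $(k,k')$ with $kk'\le K$.

A cumulant is a linear combination of products of moments. We estimate it by the unbiased U-statistic that evaluates different factors on different subjects. Applied to (4) with $k,k'\le K$, this gives $\hat g,\hat h,\hat M,\hat Q,\hat N$. All other entries, including the diagonal blocks, are set to zero.

**Step 1.** Select
$$\hat A_1=\{j:\|\hat g_j\|>n^{-1/4}\},\qquad \hat A_2=\{(j,l):j<l,\ \|\hat M_{jl}\|_2>n^{-1/4}\}.$$
Let $\hat S$ be the set of curves appearing in $\hat A_2$. Discard the other curves and estimate their coefficients by zero.

**Step 2.** Let $\hat\beta$ minimize $\|\hat M\beta'-\hat h\|$ subject to $\|D^{-r}\beta'\|\le R$.

**Step 3.** Let $\hat B$ minimize $\|D^r\{\operatorname{off}(\hat MB')-\hat Q\}P\|_2$ subject to $\operatorname{dg}(B')=0$ and $\|D^{-r}B'\|_2\le R^2$.

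**Step 4.** Let $\hat\Gamma$ minimize $\|\mathcal P\{\hat M\Gamma'\hat M-\hat N-\operatorname{dg}(\hat Q\hat B)\}\|_2$ over self-adjoint $\Gamma'$ with $\operatorname{dg}(\Gamma')=0$ and $\|D^{-r}\Gamma'D^{-r}\|_2\le R$.

Each criterion involves only the first $K$ frequencies, and we choose minimizers supported on them. Steps 2–4 are therefore finite-dimensional convex programs.

### 2.3 Covariance estimation

The usual order of analysis is now reversed: the covariance is recovered from the fitted regression. It satisfies

$$C\beta^{(j)}=g^{(j)},\qquad C\Gamma g^{(j)}=M\beta^{(j)},\qquad C\Gamma M=M\Gamma C .$$

On the selected curves, let $\hat C$ minimize

$$\sum_j\|C'\hat\beta^{(j)}-\hat g^{(j)}\|+\sum_j\|C'\hat\Gamma\hat g^{(j)}-\hat M\hat\beta^{(j)}\|+\|C'\hat\Gamma\hat M-\hat M\hat\Gamma C'\| \tag{6}$$

over nonnegative self-adjoint block-diagonal $C'$ with $\|D^{-1}C'\|\le R$. Replacing $C'$ by $PC'P$ preserves feasibility and does not increase (6), so this program is also finite-dimensional and convex.

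## 3 Asymptotic properties

Let $A_1=\{j:\beta_j\ne0\}$ and $A_2=\{(j,l):j<l,\ \gamma_{jl}\ne0\}$. Let $S$ be the set of active curves, meaning those that appear in $A_1$ or $A_2$, and let $\mathbb H_S$ be the corresponding subspace. Identification requires no smoothness.

**Theorem 1** *Consider the observations (3).*

*(i) Suppose that the curves are independent and $M$ is injective on $\mathbb H_S$. Then every model with independent curves and the same law of the data has the same $(\beta,\Gamma)$.*

*(ii) Suppose that the curves are independent, $\varepsilon$ is nondegenerate normal, and each $e_j$ given $T_j$ is normal with variance bounded away from zero. If $Mv=0$ for some $v\neq0$ supported on one active curve, then another such model has the same law of the data and a different $(\beta,\Gamma)$.*

*(iii) Let $p=2$ and allow dependence. Within the class of models in which $\Gamma$ is injective and*
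$$\sup_{v,w\ne0}\operatorname{corr}(\langle v,X_1\rangle,\langle w,X_2\rangle)<1,$$
*the law of the data determines $(\beta,\Gamma)$.*

For two independent curves, the kernel of $M$ splits between the two blocks. The condition in (i) is then also necessary for the errors described in (ii). For any $p$, part (ii) covers a curve that has a main effect but takes part in no interaction.

For the rates, fix $r>1/2$, $\mu>2r+5/2$, $\kappa\ge1$ and $R\ge1$. Put

$$\Lambda=C^{1/2}\Gamma C^{1/2},\qquad b=C^{1/2}\beta .$$

We use the following conditions.

**(A1)** The curves are independent, and $|\alpha_0|$, $E\varepsilon^6$, $Ee_j^2$ and $\sup_tEX_j(t)^2$ are at most $R$.

**(A2)** $\|D^{-r}\beta\|\le R$ and $\|D^{-r}\Gamma D^{-r}\|_2\le R$.

**(A3)** $R^{-1}\|D^\mu v\|\le\|Mv\|\le R\|D^\mu v\|$ for $v\in\mathbb H_S$.

**(A4)** $\|D^{-1}C\|\le R$, and $\|M\Gamma v\|\ge R^{-1}\|D^\kappa v\|$ for $v\in\mathbb H_S$. The distinct positive eigenvalues $\lambda_1>\lambda_2>\cdots$ of $|\Lambda|$ satisfy $\lambda_k-\lambda_{k+1}\ge R^{-1}\lambda_k^\kappa$.

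**(A5)** Every unit eigenvector $u$ of $\Lambda$ with eigenvalue $\lambda\ne0$ satisfies $\max_j|\langle u,b^{(j)}\rangle|\ge R^{-1}|\lambda|^\kappa$.

Condition (A2) is Sobolev smoothness, of mixed type for the surfaces. Condition (A3) is a link condition as in Chen and Reiss (2011), and quantifies the injectivity in Theorem 1. The restriction on $\mu$ excludes no nonzero model, because (A1) and (A2) force the $k$th singular value of $M$ to be $o(k^{-2r-5/2})$. Conditions (A4) and (A5) are used only for the covariance.

Condition (A5) is weak heredity for canonical scores. To see this, take $p=2$. A singular value decomposition writes the interaction as $\sum_k\lambda_kZ_{1k}Z_{2k}$, where $Z_{jk}$ are independent standard normal scores of $X_j$. Let $b_{jk}$ be the coefficient of $Z_{jk}$ in the main effect. For simple singular values, (A5) says that

$$\max(|b_{1k}|,|b_{2k}|)\gtrsim\lambda_k^\kappa .$$

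When these scores are the standardized principal component scores, the parametrization of Feng et al. (2021) with bounded multipliers gives $\lambda_k\lesssim|b_{1k}b_{2k}|$, and hence (A5). The condition is also a quantitative form of the controllability test of Hautus (1969).

**Theorem 2** *Uniformly over the models satisfying (A1)–(A3), $\Pr(\hat S=S)\to1$ and*

$$\|\hat\beta-\beta\|^2=O_p\big(n^{-\frac{2r}{2r+2\mu+1}}\big),\qquad \|\hat\Gamma-\Gamma\|_2^2=O_p\big(n^{-\frac{2r}{2r+2\mu+1}}\log n\big).$$

*For each fixed such model, $\Pr(\hat A_1=A_1,\ \hat A_2=A_2)\to1$.*

**Theorem 3** *Let $R$ be sufficiently large. There is $c>0$ such that, for all large $n$ and every estimator $\check\beta$,*

$$\sup\Pr\big(\|\check\beta-\beta\|^2\ge c\,n^{-\frac{2r}{2r+2\mu+1}}\big)\ge\tfrac18 .$$

*The supremum is over the models that satisfy (A1)–(A3), obey strong heredity and have standard normal errors. The same bound holds for $\|\check\Gamma-\Gamma\|_2^2$, for every estimator $\check\Gamma$.*

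Thus cumulants of order at most three attain the minimax rate for the main effects. Using the full likelihood, with known normal errors, cannot improve it.

**Theorem 4** *(i) There is $\vartheta=\vartheta(r,\mu,\kappa)>0$ such that, uniformly under (A1)–(A5),*

$$\max_{j\in S}\|\hat C_j-C_j\|=O_p(n^{-\vartheta}).$$

*(ii) Let $\kappa\ge2\mu$ and let $R$ be sufficiently large. Every sequence of estimators $\check C_1$ satisfies*

$$\liminf_{n\to\infty}\ \sup\Pr\big(\|\check C_1-C_1\|\ge(\log n)^{-2}\big)\ge\tfrac12 .$$

*The supremum is over the models that satisfy (A1)–(A4), obey strong heredity, have $1\in S$ and have standard normal errors.*

Part (i) recovers the covariance of a curve that is never measured twice. Part (ii) shows that heredity for whole coefficient functions cannot replace heredity for scores.

**Example.** Let $p=2$. Let $C_1=C_2$ and $\Gamma_{12}$ multiply the trigonometric functions of frequency $f\ge0$ by $(1+f)^{-a}$ and $(1+f)^{-q}$, respectively, where

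$$a>1,\qquad q>2r+\tfrac12,\qquad 2a+q=\mu. \tag{7}$$

The curves are stationary and the interaction is a convolution. Take
$$\beta_1=1+\sum_{f\ge1}(1+f)^{-r-1}\phi_{2f},\qquad \beta_2=1+\sum_{f\ge1}(1+f)^{-r-1}\phi_{2f+1}.$$
With independent curves and normal errors, (A1)–(A5) hold for $\kappa\ge2\mu$ and large $R$. For $(a,q,r)=(2,3,1)$, the rate for $\beta$ is $n^{-2/17}$, against $n^{-2/5}$ in model (1) with complete curves. The cost of a single measurement is substantial, but polynomial.

## 4 Conclusion

With one observation per Gaussian curve, a sufficiently rich interaction makes estimable a regression whose additive version is not identified. For independent curves we found the minimax rate, up to a logarithm for the surfaces. We also showed that heredity for canonical scores permits polynomial-rate recovery of the covariances, which ordinary strong heredity does not.

Several questions remain. For dependent curves we have proved only identification, and only for $p=2$. The exponent $\vartheta$ is not claimed to be optimal, and the estimators use $r$, $\mu$ and $R$. Finally, designs that measure all curves at one common time are not covered.

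## Appendix A: Proofs of theorems

The constants implicit in $\lesssim$ do not depend on $n$. In the upper bounds they depend only on $p,r,\mu,\kappa,R$. The maps $\operatorname{dg}$ and $\operatorname{off}$ commute with multiplication by block-diagonal operators. They do not increase $\|\cdot\|_2$ and at most double $\|\cdot\|$.

### A.1 Proof of Theorem 1

**(i)** Mark a competing model by tildes. By (4), it has the same $g,h,M,Q,N$. Since the $C_j$ are injective, $\beta_j\neq0$ is equivalent to $g_j\ne0$, and $\Gamma_{jl}\ne0$ is equivalent to $M_{jl}\neq0$. The active sets therefore agree, and $M(\beta-\tilde\beta)=0$ gives $\beta=\tilde\beta$.

Next, $\operatorname{off}(M\tilde B)=Q=\operatorname{off}(MB)$. Applying Lemma 2 in both models gives

$$M\Gamma M=N+\operatorname{dg}(Q\tilde B)=M\tilde\Gamma M .$$

On $\mathbb H_S$ the self-adjoint operator $M$ is injective and has dense range. Hence $\Gamma=\tilde\Gamma$.

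**(ii)** Let $v$ be supported on the active curve $j$, and scale it so that $\zeta=\langle v,X_j\rangle$ has variance one. The function $w=C_jv$ is bounded and $\langle v,w\rangle=1$. Also $\Gamma_{lj}w=0$ for all $l$, because $Mv=0$ and $C_l$ is injective.

Write $X_j=X_j'+\zeta w$. Then $X'_j$ is independent of $\zeta$ and orthogonal to $v$. With $c=\langle\beta_j,w\rangle$, the variable $\zeta$ enters the data only through

$$(c\zeta+\varepsilon,\ \zeta w(T_j)+e_j), \tag{A.1}$$

which is bivariate normal given $T_j$.

If $c\ne0$, we use the argument of Reiersøl (1950). For $\theta\ne1$ near one, set

$$\tilde X_j=X_j'+\theta\zeta w,\qquad \tilde\beta_j=\beta_j+c(\theta^{-2}-1)v .$$

The coefficients of $\zeta$ in (A.1) become $c/\theta$ and $\theta w(T_j)$. The covariance in (A.1) is unchanged, and its two variances are restored by adjusting the error variances.

If $c=0$, choose a basis function $y_0$ such that $\langle\beta_j,y_0\rangle$ or some $\Gamma_{lj}y_0$ is nonzero. This is possible because $j$ is active. The bounded function $y=y_0-\langle v,y_0\rangle w$ has the same property and is orthogonal to $v$.

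For small $\theta\neq0$, set $\tilde X_j=X_j+\theta\zeta y$ and leave $Y$ unchanged. Substituting $X_j=\tilde X_j-\theta\langle v,\tilde X_j\rangle y$ in (2) gives a model with different coefficients. The first coordinate of (A.1) is free of $\zeta$, so adjusting the variance of $e_j$ given $T_j$ restores the law of the data.

In both cases $\tilde X_j$ is an invertible linear transform of $X_j$, so its covariance is injective.

**(iii)** Let $L_j$ be the restriction of $C^{1/2}$ to the $j$th block, and let $H_j$ be the closure of its range. Then

$$\Lambda=L_1\Gamma_{12}L_2^*+L_2\Gamma_{21}L_1^*,\qquad b=L_1\beta_1+L_2\beta_2 .$$

The correlation condition gives $\|x_1\|\lesssim\|x_1+x_2\|$ for $x_j\in H_j$, with a constant depending on the model. In particular $C$ is injective, and therefore so is $\Lambda$.

By (4), the data determine $L_1^*\Lambda^mL_2$ and $L_j^*\Lambda^mb$ for all $m\ge0$. By the Neumann series and analytic continuation, they determine

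$$G(z)=L_1^*(\Lambda-z)^{-1}L_2,\qquad m_j(z)=L_j^*(\Lambda-z)^{-1}b$$

for nonreal $z$. We extend inner products bilinearly to complex vectors.

Let $v=L_1^*\xi_0$ be any element of the range of $L_1^*$. The functional $x_1+x_2\mapsto\langle\xi_0,x_1\rangle$ is bounded on $H_1+H_2$. It is therefore represented by a vector $\xi$ with $L_1^*\xi=v$ and $L_2^*\xi=0$. Hence $\Lambda\xi=L_2\Gamma_{21}v$.

Since $\Lambda$ is injective, $(\Lambda-z)^{-1}\Lambda\xi\to\xi$ as $z\to0$ along the imaginary axis. Consequently

$$G(z)\Gamma_{21}v\to v,\qquad \langle\Gamma_{21}v,m_2(z)\rangle\to\langle\xi,b\rangle=\langle v,\beta_1\rangle. \tag{A.2}$$

Apply the first limit to a competing model, with the two curves interchanged. It gives $G(z)^\top\tilde\Gamma_{12}w\to w$ for $w$ in the range of $\tilde L_2^*$. Thus $\langle\tilde\Gamma_{12}w,G(z)\Gamma_{21}v\rangle$ converges both to $\langle\tilde\Gamma_{12}w,v\rangle$ and to $\langle\Gamma_{12}w,v\rangle$. The ranges of $L_1^*$ and $\tilde L_2^*$ are dense, so $\Gamma=\tilde\Gamma$.

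It follows that

$$C_1\Gamma_{12}C_2=L_1^*\Lambda L_2-(L_1^*L_2)\Gamma_{21}(L_1^*L_2)$$

is common to the two models. Its range is dense and is contained in the ranges of both $L_1^*$ and $\tilde L_1^*$. The second limit in (A.2) now gives $\beta_1=\tilde\beta_1$. By symmetry, $\beta_2=\tilde\beta_2$. ∎

### A.2 Proof of Theorem 2

Put $\delta=K^{-r-\mu}$, which is of order $(K/n)^{1/2}$. As $M$ is self-adjoint and vanishes on the inactive blocks, (A3) gives

$$\|(I-P)M\|=\|M(I-P)\|\le RK^{-\mu}. \tag{A.3}$$

*Selection.* By Lemma 3, $\|\hat g-Pg\|$ and $\|\hat M-PMP\|_2$ are $O_p(K/\sqrt n)=o_p(n^{-1/4})$. Hence no zero term is selected, with probability tending to one uniformly.

For $j\in S$, apply (A3) to the vector with $\phi_1$ in block $j$ and zeros elsewhere. Together with (A.3), this bounds the $j$th block column of $PMP$ away from zero for large $n$. Thus $\Pr(\hat S=S)\to1$ uniformly. In a fixed model, each nonzero $\beta_j$ or $\gamma_{jl}$ gives a nonzero $g_j$ or $M_{jl}$, and is selected with probability tending to one.

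From now on we work on the event $\{\hat S=S\}$ and in the space $\mathbb H_S$.

*Main effects.* By Lemma 3, the criterion in Step 2 equals $\|PM(\beta'-\beta)\|+O_p(\delta)$, uniformly over feasible $\beta'$. Since $\beta$ is feasible, $\|PM(\hat\beta-\beta)\|=O_p(\delta)$. Lemma 4 gives $\|\hat\beta-\beta\|=O_p(K^{-r})$.

*The unobserved diagonal blocks.* The operator $B=\Gamma C$ is feasible in Step 3. By Lemma 3, the criterion of that step equals

$$\|D^rP\operatorname{off}\{M(B'-B)\}P\|_2+O_p(\delta),$$

uniformly over feasible $B'$. Hence $\mathcal E=\operatorname{off}\{M(\hat B-B)\}$ satisfies $\|D^rP\mathcal EP\|_2=O_p(\delta)$. By (A.3), also $\|D^r(I-P)\mathcal E\|_2\lesssim\delta$. Therefore

$$\|B^*\mathcal EP\|_2\le\|D^{-r}B\|\,\|D^r\mathcal EP\|_2=O_p(\delta).$$

Lemma 3 further gives $\|\hat Q\hat B-PQ\hat B\|_2=O_p(\delta)$. Note that $\mathcal P(V)=\mathcal P(PVP)$ for every $V$. Lemma 2 with $B'=\hat B$, together with Lemma 3(iii), now yields

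$$\|\mathcal P\{\hat N+\operatorname{dg}(\hat Q\hat B)-M\Gamma M\}\|_2=O_p(\delta\sqrt{\log n}). \tag{A.4}$$

*Interactions.* A feasible $\Gamma'$ has the form $D^rVD^r$ with $\|V\|_2\le R$. By Lemma 3(ii), $\|\hat M\Gamma'\hat M-PM\Gamma'MP\|_2=O_p(\delta)$ uniformly over such $\Gamma'$. Since $\Gamma$ is feasible, (A.4) implies

$$\|\mathcal P\{M(\hat\Gamma-\Gamma)M\}\|_2=O_p(\delta\sqrt{\log n}).$$

Applying (A3) first to columns and then to rows gives, for every Hilbert–Schmidt $V$,

$$R^{-2}\|D^\mu VD^\mu\|_2\le\|MVM\|_2\le R^2\|D^\mu VD^\mu\|_2 .$$

Lemma 4 therefore applies to the self-adjoint map $V\mapsto MVM$ with weights $kk'$. It gives $\|\hat\Gamma-\Gamma\|_2=O_p(K^{-r}\sqrt{\log n})$. ∎

### A.3 Proof of Theorem 3

We use two active curves. Any others are inactive and have a fixed law. The idea is to shear the second curve while leaving the response and all pointwise variances the same across the hypotheses.

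*Construction.* Choose $a,q$ as in (7). Obtain $\bar D$ from $D$ by replacing $1/k$ with $1/K$ for $6K\le k\le13K$. For $m=1,\dots,K$, put

$$\psi_{m1}(t)=2\cos\{6\pi(K+m)t\}\cos2\pi t,\qquad \psi_{m2}(t)=2\cos\{6\pi(K+m)t\}\sin2\pi t .$$

For $K\ge3$, these $2K$ functions are orthonormal and lie in the span of $\phi_{6K},\dots,\phi_{13K}$. With $y_1=\phi_3$ and $y_2=-\phi_2$, we have pointwise

$$\psi_{m1}y_1+\psi_{m2}y_2=0,\qquad y_1^2+y_2^2=2. \tag{A.5}$$

For $\omega\in\{-1,1\}^K$ and $\rho=K^{-r-1/2}/7$, define

$$V_\omega v=\rho\sum_{m=1}^K\omega_m\{\langle\psi_{m1},v\rangle y_1+\langle\psi_{m2},v\rangle y_2\}.$$

Then $V_\omega^2=0$ and $\|V_\omega\|=\rho\sqrt K\le1/7$. Let $X_1$ and $X_0$ be independent Gaussian curves with covariance $\bar D^a$, and set

$$X_2=(I+V_\omega)X_0,\qquad Y=\langle\phi_3,X_1\rangle+\langle\phi_3,X_0\rangle+\langle X_1,\bar D^qX_0\rangle+\varepsilon .$$

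All errors are standard normal. Since $X_0=(I-V_\omega)X_2$, this is model (2) with

$$\beta_1=\phi_3,\quad \beta_2=\phi_3-\rho\sum_m\omega_m\psi_{m1},\quad \Gamma_{12}=\bar D^q(I-V_\omega),\quad M_{12}=\bar D^\mu(I+V_\omega^*).$$

Strong heredity holds. For large $R$, conditions (A1) and (A2) follow from (7) and $\rho K^{r+1/2}=1/7$. Condition (A3) follows from

$$M_{21}=(I+V_\omega)\bar D^\mu,\qquad M_{12}=(I+\bar D^\mu V_\omega^*\bar D^{-\mu})\bar D^\mu,$$

because $\|\bar D^\mu V_\omega^*\bar D^{-\mu}\|\le(3/K)^\mu/7$ and the entries of $\bar D$ and $D$ are comparable.

*Distance between neighbouring models.* Fix $m$ and all signs except $\theta=\omega_m$. Let $\zeta,\eta\sim N(0,I_2)$ be the standardized scores of $X_1,X_0$ on $\psi_{m1},\psi_{m2}$. Condition on the times and on the orthogonal components of both curves. Up to a shift that does not involve $\theta$,

$$(Y,W_1,W_2)=\big(\lambda\,\zeta\cdot\eta+\varepsilon,\ \ x\cdot\zeta+e_1,\ \ (z+\theta w)\cdot\eta+e_2\big).$$

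Here $\lambda=K^{-a-q}$, and $x,z,w\in\mathbb R^2$ depend only on the times. We have $|x|^2\le4K^{-a}$. By (A.5), $|w|^2=2\rho^2K^{-a}$ and $z\cdot w=0$.

Interpolate over $\theta\in[-1,1]$, giving $e_2$ the variance $\sigma_\theta^2=1+(1-\theta^2)|w|^2$. This leaves the two endpoints unchanged. Given $\zeta$, the vector $(Y,W_1,W_2)$ is normal, and $\theta$ affects only the covariance $\lambda\zeta\cdot(z+\theta w)$ between $Y$ and $W_2$.

Let $F$ be smooth with compact support, with partial derivatives $\partial_0,\partial_1,\partial_2$. Differentiate the conditional normal density in this covariance, and then integrate by parts in $\zeta$. This gives

$$\frac{d}{d\theta}EF=\lambda E\{(w\cdot\zeta)\partial_0\partial_2F\}=\lambda E\{(w\cdot x)\partial_0\partial_1\partial_2F+\lambda(w\cdot\eta)\partial_0^2\partial_2F\}.$$

Integration by parts in the three errors turns the right side into $E(F\Xi)$, where

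$$\Xi=\lambda\{(w\cdot x)\varepsilon e_1+\lambda(w\cdot\eta)(\varepsilon^2-1)\}e_2/\sigma_\theta^2 .$$

The score for $\theta$ is thus $E(\Xi\mid Y,W_1,W_2)$, and the Fisher information satisfies

$$\mathcal I(\theta)\le E\Xi^2\le\lambda^2|w|^2(|x|^2+2\lambda^2)\le12\rho^2K^{-2\mu}.$$

The $L^2$ distance between the square roots of the endpoint densities is at most $\frac12\int_{-1}^1\mathcal I(\theta)^{1/2}d\theta$. Its square is therefore at most $12\rho^2K^{-2\mu}$. This bound survives the removal of the conditioning, since the conditioning variables have the same law in both models. For $n$ observations, the total variation distance is consequently at most

$$(12n\rho^2K^{-2\mu})^{1/2}\le\sqrt{12}/7<\tfrac12 .$$

*Assouad's argument* (see Tsybakov, 2009). Under the uniform prior on $\omega$, every estimator of each sign errs with probability at least $1/4$. For some $\omega$, the expected Hamming error is thus at least $K/4$. Since that error is at most $K$, it is at least $K/8$ with probability at least $1/8$.

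For both $\beta$ and $\Gamma$, the squared distance between two hypotheses is at least a constant times $\rho^2$ times their Hamming distance. Projecting any estimator onto the nearest hypothesis gives a lower bound of order $K\rho^2\asymp K^{-2r}$. ∎

### A.4 Proof of Theorem 4

**(i)** Work on $\{\hat S=S\}$. By Theorem 2, Lemma 3 and (A.3), the errors of $\hat\beta$, $\hat\Gamma$ and $\hat M$ are $O_p(K^{-1/2})$. So is the error of $\hat g$, because (A4) gives $\|(I-P)C\beta\|\le R^2/K$.

Uniformly over feasible $C'$, the criterion (6) therefore equals $\mathcal L(C'-C)+O_p(K^{-1/2})$, where

$$\mathcal L(\Delta)=\sum_j\|\Delta\beta^{(j)}\|+\sum_j\|\Delta B\beta^{(j)}\|+\|\Delta B^2-(B^*)^2\Delta\|. \tag{A.6}$$

Since $C$ is feasible, $\mathcal L(\hat C-C)=O_p(K^{-1/2})$. Lemma 5 gives the assertion with

$$\vartheta=\{2(2r+2\mu+1)(2\kappa+1)(2\kappa+3)\}^{-1}.$$

**(ii)** We use two hypotheses with matched moments, a device familiar from Lepski et al. (1999). Again only two curves are active. Choose $a,q$ as in (7) with $a\le2$, and put

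$$\tau_f=(1+f)^{-a},\qquad \ell_f=(1+f)^{-a-q},\qquad J=\lceil4\log n/\log\log n\rceil .$$

A homogeneous system of $J$ linear equations in $J+1$ unknowns has a nonzero solution. We can therefore choose $d_J,\dots,d_{2J}$ such that

$$\sum_{f=J}^{2J}\tau_f\sinh(d_f)\,\ell_f^{2m}=0\quad(0\le m<J),\qquad \max_f|\sinh d_f|=1. \tag{A.7}$$

Set $d_f=0$ for all other $f$.

Under the hypotheses $\pm$, let $C_1$, $C_2$ and $\Gamma_{12}$ multiply frequency $f$ by $\tau_f\exp(\pm d_f)$, $\tau_f\exp(\mp d_f)$ and $(1+f)^{-q}$, respectively. Let $\beta_1=\beta_2=1$, and let all errors be standard normal.

Under both hypotheses, $M_{12}$ has multiplier $(1+f)^{-\mu}$, $M\Gamma$ has multiplier $\ell_f^2$, and the distinct positive eigenvalues of $|\Lambda|$ are the $\ell_f$. Moreover $\exp|d_f|\le1+\sqrt2$, $\ell_f-\ell_{f+1}\gtrsim\ell_f^2$ and $2(a+q)\le\kappa$. Hence (A1)–(A4) hold for large $R$, as does strong heredity. By (A.7), for large $n$,

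$$\|C_1^+-C_1^-\|\ge2(1+2J)^{-a}>2(\log n)^{-2}. \tag{A.8}$$

Condition on the times and on all frequencies outside $[J,2J]$, and subtract their contributions. Frequency $f$ contributes $(\ell_f\,\zeta\cdot\eta,\ x\cdot\zeta,\ z\cdot\eta)$ to $(Y,W_1,W_2)$, where $\zeta,\eta\sim N(0,I_2)$ are independent and

$$|x|^2=2\tau_f\exp(\pm d_f),\qquad |z|^2=2\tau_f\exp(\mp d_f),\qquad x\cdot z=2\tau_f\cos2\pi f(T_1-T_2).$$

The characteristic function of this contribution at $(u,v_1,v_2)$ is

$$\frac1{1+u^2\ell_f^2}\exp\Big\{-\frac{v_1^2|x|^2+v_2^2|z|^2+2iu\ell_fv_1v_2\,x\cdot z}{2(1+u^2\ell_f^2)}\Big\}.$$

The conditional characteristic functions $\varphi_\pm$ of the observation therefore have a positive ratio, with

$$\log\frac{\varphi_+}{\varphi_-}=-2(v_1^2-v_2^2)\sum_{f=J}^{2J}\frac{\tau_f\sinh d_f}{1+u^2\ell_f^2}.$$

Insert $(1+y)^{-1}=\sum_{m<J}(-y)^m+(-y)^J/(1+y)$ and use (A.7). The last sum is then bounded in absolute value by a constant times $(u\ell_J)^{2J}$. The normal errors give $|\varphi_\pm|\le\exp\{-(u^2+|v|^2)/2\}$. Consequently

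$$|\varphi_+-\varphi_-|\lesssim|v|^2(u\ell_J)^{2J}\exp\{-(u^2+|v|^2)/2\}.$$

By Fourier inversion and $\ell_J\le J^{-2}$, the two conditional densities differ uniformly by at most a constant times $(2J\ell_J^2)^J\le J^{-J}$.

Both densities have bounded second moments. Splitting $\mathbb R^3$ at radius $J^{J/5}$ therefore bounds their total variation distance by a constant times $J^{-2J/5}=n^{-8/5+o(1)}$. The distance between the two $n$-sample laws thus tends to zero. By (A.8) and Le Cam's two-point argument, the larger of the two error probabilities is at least $1/2-o(1)$. ∎

## Appendix B: Some lemmas and their proofs

**Lemma 1** *The identities (4) hold for all $m\ge0$, whether or not the curves are independent.*

*Proof.* Let $(u_k)$ be an orthonormal eigenbasis of the trace-class operator $\Lambda$, with eigenvalues $a_k$. Represent $X$ as $\sum_kZ_kC^{1/2}u_k$ with independent standard normal $Z_k$. Then $\langle X,\Gamma X\rangle=\sum_ka_kZ_k^2$. For small $t$, Gaussian integration gives

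$$\log E\exp\{\langle v,X\rangle+t(Y-\alpha_0-\varepsilon)\}=\tfrac12\sum_{m\ge0}t^m\langle v+t\beta,M_m(v+t\beta)\rangle-\tfrac12\sum_k\log(1-ta_k).$$

The terms linear and quadratic in $v$ give (4) with $\langle X_j,\phi_k\rangle$ in place of $U_{jk}$. The intercept and the independent error $\varepsilon$ do not affect these mixed cumulants.

Given $(X,Y)$, the variables $U_{jk}$ and $U_{lk'}$ with $j\neq l$ are independent, with means $\langle X_j,\phi_k\rangle$ and $\langle X_l,\phi_{k'}\rangle$. Each of them occurs at most once in any moment that enters (4). Substituting them for the true scores therefore changes none of those moments. ∎

**Lemma 2** *Suppose that the curves are independent. Then (5) holds, and every bounded $B'$ with $\operatorname{dg}(B')=0$ satisfies*

$$N+\operatorname{dg}(QB')=M\Gamma M+\operatorname{dg}\big[B^*\operatorname{off}\{M(B'-B)\}\big].$$

*Proof.* We have $M_2=MB=B^*M$ and $M_3=M_2B=M\Gamma M$. Since $\operatorname{dg}(B')=0$,

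$$\operatorname{dg}(QB')=\operatorname{dg}(M_2B')=\operatorname{dg}(M_3)+\operatorname{dg}\{B^*M(B'-B)\}.$$

Since $\operatorname{dg}(B^*)=0$, the diagonal blocks of $M(B'-B)$ contribute nothing to the last term. Adding $N$ proves the identity, and taking $B'=B$ gives the last equation in (5). The other two equations follow from the definitions. ∎

**Lemma 3** *Let $\delta=K^{-r-\mu}$. Uniformly under (A1)–(A3):*

*(i) $\|\hat g-Pg\|+\|\hat h-Ph\|+\|D^r(\hat Q-PQP)\|_2=O_p(\delta)$;*

*(ii) $\|(\hat M-PM)D^r\|+\|(\hat Q-PQ)D^r\|=O_p(\delta)$;*

*(iii) $\|\hat M-PMP\|_2=O_p(K/\sqrt n)$ and $\|\mathcal P(\hat N-N)\|_2=O_p(\delta\sqrt{\log n})$.*

*Proof.* The basis is uniformly bounded. By (A1), (A2), the independence of the errors and Gaussian moment bounds, $E\{(1+U_{jk}^2)(1+U_{lk'}^2)(1+Y^6)\}$ is bounded for $j\ne l$. Each estimated entry is thus an unbiased U-statistic of order at most five whose kernel has a bounded second moment. Its variance is $O(1/n)$.

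Now sum these variances, using

$$\sum_kk^{-2r}<\infty,\qquad \#\{(k,k'):kk'\le K\}\lesssim K\log n,\qquad K/n\lesssim\delta^2 .$$

This proves (i) and (iii). It also proves (ii) with $PMP$ and $PQP$ in place of $PM$ and $PQ$.

Finally, (A3) gives $\|M(I-P)D^r\|\le R\delta$. A bound of the same order holds for $Q(I-P)D^r=\operatorname{off}\{B^*M(I-P)D^r\}$. This completes (ii). ∎

The next lemma is a version of the usual interpolation argument in Hilbert scales.

**Lemma 4** *Let $D_0$ be diagonal with entries $1/w_i$, where $w_i\ge1$, and let $P_0$ project onto the coordinates with $w_i\le K$. Suppose that $T$ is self-adjoint and $R_0^{-1}\|D_0^\mu v\|\le\|Tv\|\le R_0\|D_0^\mu v\|$ for all $v$. Then*

$$\|v\|\le c\,\big(K^\mu\|P_0Tv\|+K^{-r}\|D_0^{-r}v\|\big),$$

*where $c$ depends only on $r$, $\mu$ and $R_0$.*

*Proof.* Self-adjointness gives $\|(I-P_0)T\|\le R_0K^{-\mu}$. For any $L>0$, splitting the coordinates at $w_i=L$ yields

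$$\begin{aligned}
\|v\|&\le L^\mu\|D_0^\mu v\|+L^{-r}\|D_0^{-r}v\|\\
&\le R_0L^\mu\|P_0Tv\|+R_0^2(L/K)^\mu\|v\|+L^{-r}\|D_0^{-r}v\| .
\end{aligned}$$

Choose $L$ so that $R_0^2(L/K)^\mu=1/2$, and move the middle term to the left. ∎

**Lemma 5** *Assume (A1)–(A5). Let $\Delta$ be self-adjoint on $\mathbb H_S$ with $\|D^{-1}\Delta\|\le2R$. If $\mathcal L(\Delta)\le\epsilon$ for some $\epsilon\in(0,1]$, with $\mathcal L$ as in (A.6), then*

$$\|\Delta\|\lesssim\epsilon^{1/\{(2\kappa+1)(2\kappa+3)\}}.$$

*Proof.* Put $V=\Gamma C^{1/2}$ and $F=V^*\Delta V$. The identities $BV=V\Lambda$ and $Vb^{(j)}=B\beta^{(j)}$ give

$$\|F\Lambda^2-\Lambda^2F\|+\|Fb^{(j)}\|+\|F\Lambda b^{(j)}\|\lesssim\epsilon. \tag{B.1}$$

For the last term we used $\|\Delta B^2\beta^{(j)}\|\lesssim\|(B^*)^2\Delta\beta^{(j)}\|+\epsilon\lesssim\epsilon$.

Let $\Pi_k^\pm$ be the spectral projections of $\Lambda$ at $\pm\lambda_k$, and put $\Pi_k=\Pi_k^++\Pi_k^-$. By (A4), the distance from $\lambda_k^2$ to the rest of the spectrum of $\Lambda^2$ is at least $R^{-1}\lambda_k^{\kappa+1}$. Also

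$$(I-\Pi_k)(F\Lambda^2-\Lambda^2F)\Pi_k=(\lambda_k^2-\Lambda^2)(I-\Pi_k)F\Pi_k .$$

Since $F$ is self-adjoint, it follows that

$$\|\Pi_kF(I-\Pi_k)\|=\|(I-\Pi_k)F\Pi_k\|\lesssim\epsilon\lambda_k^{-\kappa-1}. \tag{B.2}$$

Now $\Pi_k^\pm b^{(j)}=\frac12\Pi_k(b^{(j)}\pm\Lambda b^{(j)}/\lambda_k)$. Combining (B.1) and (B.2) gives

$$\|\Pi_kF\Pi_k^\pm b^{(j)}\|\lesssim\epsilon\lambda_k^{-\kappa-2}.$$

Heredity enters at this point. For a unit vector $y$, the vector $u=\Pi_k^\pm F\Pi_ky$ is either zero or an eigenvector of $\Lambda$. By (A5),

$$\|u\|\le R\lambda_k^{-\kappa}\max_j|\langle y,\Pi_kF\Pi_k^\pm b^{(j)}\rangle|\lesssim\epsilon\lambda_k^{-2\kappa-2}.$$

Together with (B.2), this gives $\|F\Pi_k\|\lesssim\epsilon\lambda_k^{-2\kappa-2}$.

The quantities $\|F\|$ and $\sum_k\lambda_k\le\|\Gamma\|\operatorname{tr}C$ are bounded. Hence, for every $\eta>0$,

$$\|F\Lambda\|\le\sum_{\lambda_k\ge\eta}\lambda_k\|F\Pi_k\|+\eta\|F\|\lesssim\epsilon\eta^{-2\kappa-2}+\eta .$$

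Take $\eta=\epsilon^{1/(2\kappa+3)}$, so that $\|F\Lambda\|\lesssim\eta$. Since $\Gamma M=V\Lambda C^{1/2}$, applying the lower bound on $M\Gamma$ in (A4) on both sides gives

$$\|D^\kappa\Delta D^\kappa\|\le R^2\|M\Gamma\Delta\Gamma M\|=R^2\|C^{1/2}\Lambda F\Lambda C^{1/2}\|\lesssim\eta .$$

Finally, truncate $\Delta$ on both sides to the basis functions $\phi_k$ with $k\le L$. Using $\|D^{-1}\Delta\|\le2R$, we obtain

$$\|\Delta\|\le L^{2\kappa}\|D^\kappa\Delta D^\kappa\|+4R/L .$$

The choice $L=\eta^{-1/(2\kappa+1)}$ completes the proof. ∎
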